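# A Short Proof of Sakurai's Bounds for the VC-Dimension of Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider networks of depth $s$ with $h$ units and $w$ adjustable parameters, whose activation functions have at most $q$ polynomial segments of degree at most $d$, where $d\ge2$. Sakurai showed that their VC-dimension is $\Theta(ws\log d)$ for $q=1$. For $q\ge2$ he gave the bounds $O(ws(s\log d+\log(qh/s)))$, $O(ws((h/s)\log q+\log d))$ and $\Omega(ws\log(dqh/s))$. We prove all of these from first principles. The upper bounds come from minimizing one polynomial and counting monomials, with no appeal to algebraic geometry. The lower bounds need no decoder, because one weighted sum followed by one fixed oscillating function attains them. Both arguments extend to recurrent networks.

## 1. Introduction

The VC-dimension of a network governs the number of examples needed to train it, so one wants to know how it grows with the size and depth of the network. For piecewise polynomial activation functions, Goldberg and Jerrum [6] obtained an upper bound quadratic in the number of weights, and Koiran and Sontag [7] showed that deep networks attain it. Bartlett, Maiorov and Meir [4] and Sakurai [10], [11] brought the depth into the bounds. Sakurai's result, in the notation of Section 2, is the following.

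**Main Theorem** ([10], Theorems 4.2, 4.3, 5.1 and 6.1). *Let $d\ge2$ and $h\ge s\ge3$. If $q=1$, then $V=\Theta(ws\log d)$. If $q\ge2$, then*
$$V=O\big(ws(s\log d+\log(qh/s))\big),\qquad V=O\big(ws((h/s)\log q+\log d)\big),$$
$$V=\Omega\big(ws\log(dqh/s)\big).$$

The simplest earlier treatment we know is that of Bartlett, Harvey, Liaw and Mehrabian [3], whose lower bound concerns ReLU networks. Their proofs and Sakurai's each have two substantial ingredients. The upper bounds invoke Warren's theorem [14] or a variant of it (see [2]), which rests on real algebraic geometry. The lower bounds build a decoder that extracts the bits of a weight, together with a selector that picks one of them.

We replace the first ingredient by a three-paragraph proof of Warren's bound, with constant 15 in place of $4e$. It uses no Bézout theorem, Sard theorem or general position argument. Multiplying the polynomials together in groups is a device of Alon [1]. Adding high powers of the variables to control critical points is standard [5], and an elementary count of sign vectors by reducing exponents at critical points appears in [9]. We combine these ideas with a grading under which each auxiliary variable costs only a factor of 3. The passage from polynomials to networks is the known one [3], [4], [10].

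We remove the second ingredient altogether. The functions $\sin\theta x$ shatter arbitrarily long geometric progressions (see [13]), because multiplication by the input already shifts the desired digit of $\theta$ into place. A network therefore only has to oscillate regularly for a long time. Iterated Chebyshev polynomials and iterated zigzags both do so. Such iterations are familiar from [8], [10] and [12]. Used in this way, they give the dependence on $d$, $q$, $h$, $s$ and the running time of a recurrent network from one lemma.

We also obtain the lower bound for $d=1$ and the tight bounds of [10] for recurrent networks with $d\ge2$. Two further upper bounds announced in [10] are not proved here: one for $d=1$, and one for recurrent networks. The computations in [10] do not yield them either, and Sections 4.2 and 8 prove what those computations do yield. The piecewise constant case $d=0$ is a separate result, which we do not treat.

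## 2. Terminology

A *unit* applies a fixed activation function to a weighted sum of its inputs, possibly with a bias. The real line is divided into at most $q$ intervals, called *segments*, and on each of them the activation function is a polynomial of degree at most $d$. Throughout, $d\ge1$. As in [10], different units may have different activation functions, and each weight is either fixed or one of the adjustable parameters $\theta=(\theta_1,\dots,\theta_w)$. Our upper bounds allow a parameter to be used in several places.

A *feedforward network* is an acyclic circuit of units with a designated output unit. The *depth* of a unit is the largest number of units on a path ending at it, and the depth of the network is the largest of these. The *label* of an input is $\mathcal H$ of the output, where $\mathcal H(z)=1$ for $z>0$ and $\mathcal H(z)=0$ otherwise. A set of inputs is *shattered* if every labeling of it occurs for some $\theta$. The *VC-dimension* is the largest size of a shattered set.

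We write $V$ for the largest VC-dimension of a feedforward network with at most $w$ parameters, at most $h$ units and depth at most $s$, where $s\le h$. Logarithms are to base 2, implied constants are absolute, and $e_i$ is the $i$-th standard basis vector.

## 3. Counting sign patterns

**Theorem 3.1.** *Let $k,D$ be positive integers, and let $p_1,\dots,p_{kw}$ be real polynomials of degree at most $D$ in $\theta\in\mathbb R^w$. Then the vector $(\mathcal H(p_i(\theta)))_i$ takes at most $(15kD)^w$ values.*

*Proof.* Choose one witness $\theta$ for each value. After subtracting a small positive constant from every $p_i$, we may assume that no $p_i$ vanishes at a witness. Divide the polynomials into $w$ groups of $k$, and let $P_j$ be the product of the $j$-th group. Put $E=4kD+2$ and, for $(\theta,u)\in\mathbb R^{2w}$,
$$F(\theta,u)=\sum_{j=1}^w\big(1-u_jP_j(\theta)\big)^2+\varepsilon\sum_{j=1}^w\big(\theta_j^{E}+u_j^4\big).$$
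Extend each witness by $u_j=1/P_j(\theta)$, so that the first sum vanishes there. Fix $\varepsilon>0$ so small that $F<1/2$ at all the extended witnesses.

The set $K=\{F\le1/2\}$ is compact. No $p_i$ vanishes on it, since $P_j=0$ forces $F\ge1$. Hence the part of $K$ on which the $p_i$ have the signs of a given witness is also compact, and $F$ attains a minimum there. The minimum is below $1/2$ and the signs are strict, so this is a local minimum of $F$ in $\mathbb R^{2w}$. We thus obtain a finite set $C$ of distinct critical points of $F$, one for each witness.

Give the monomial $\theta^\alpha u^\beta$ the *grade* $|\alpha|/E+|\beta|/4$. The monomials $\theta_j^E$ and $u_j^4$ have grade 1, while those of the first sum have grade at most $2kD/E+1/2<1$. On $C$, the equations $\partial F/\partial\theta_j=0$ and $\partial F/\partial u_j=0$ therefore express each of $\theta_j^{E-1}$ and $u_j^3$ by monomials of lower grade. Repeated substitution terminates, since only finitely many monomials lie below any grade. So every polynomial agrees on $C$ with a combination of the $(3(E-1))^w$ monomials that have all $\alpha_j<E-1$ and all $\beta_j<3$. Every real function on a finite set is the restriction of a polynomial. Comparing dimensions gives
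$$\#(C)\le(3(E-1))^w=(12kD+3)^w\le(15kD)^w.\qquad\square$$

The next lemma turns such counts into bounds on the VC-dimension. Write $\ell(M)=\log M+\log\log M+1$.

**Lemma 3.2.** *If $M\ge4$ and $2^x\le Mx$, then $x\le\ell(M)$.*

*Proof.* We may assume $x\ge4$, so that $\log x\le x/2$. Then $x\le\log M+\log x$ gives first $x\le2\log M$, and then the claim. $\square$

## 4. Upper bounds for feedforward networks

**Theorem 4.1.** *For all $d,q,s\ge1$,*
$$V\le w+w\,\ell\big(30s\,q^hd^s\big),\tag{4.1}$$
$$V\le w+ws\,\ell\big(30s\,qh\,d^{(s+1)/2}\big).\tag{4.2}$$

*Proof.* Both bounds increase with $w$, $h$ and $s$, so we may assume that these are the exact sizes of the network. Suppose that $kw$ inputs are shattered. It suffices to bound the positive integer $k$, as the first term $w$ allows for rounding.

Fix an input, and suppose that the segment used by each unit is specified. By induction, the weighted sum and the output of a unit of depth $t$ are then polynomials in $\theta$ of degree at most $d+\dots+d^t\le td^t$. Call a bit $\mathcal H(p(\theta))$, with $p$ a polynomial, a *test*. The segment containing $p(\theta)$ is determined by at most $q-1$ tests $\mathcal H(\pm(p-\tau))$. Here $\tau$ runs over the boundaries between segments, and the sign depends on which side contains $\tau$.

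*All layers at once.* Order the units by depth. For one input, the weighted sum of the $i$-th unit is one of at most $q^{i-1}$ polynomials, according to the segments of the earlier units. So a fixed list of $\sum_i q^{i-1}(q-1)=q^h-1$ tests determines all the segments in turn, and $q^h$ further tests determine the label. Applying Theorem 3.1 to the tests for all $kw$ inputs gives
$$2^{kw}\le(15\cdot2q^hk\cdot sd^s)^w.$$
Lemma 3.2 with $x=k$ gives (4.1).

*One layer at a time.* Let $h_t$ units have depth $t$. Suppose that the segments at all smaller depths are known for all $kw$ inputs. The weighted sums at depth $t$ are then known polynomials. At most $2qh_t$ tests per input determine their segments, and also the label if the output unit has depth $t$. By Theorem 3.1, these tests have at most $(30kqh_t\,td^t)^w$ joint outcomes. Multiplying over $t$, and using $\prod_t h_t\le(h/s)^s$ and $s!\le s^s$, we get
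$$2^k\le\prod_{t=1}^s30kqh_t\,td^t\le\big(30kqh\,d^{(s+1)/2}\big)^s.$$
Lemma 3.2 with $x=k/s$ gives (4.2). $\square$

### 4.1. Polynomial networks

For $q=1$ and $d\ge2$, (4.1) is $O(ws\log d)$. As $s\to\infty$ it is $(1+o(1))\,ws\log d$.

### 4.2. Piecewise polynomial networks

For $d\ge2$ we have $\log s=O(s\log d)$. So (4.1) is $O(ws((h/s)\log q+\log d))$, and (4.2) is $O(ws(s\log d+\log(qh/s)))$. This proves the upper bounds of the Main Theorem. As $s\to\infty$, the two bounds are asymptotic to $ws((h/s)\log q+\log d)$ and $ws((s/2)\log d+\log(qh/s))$, which are the sharper forms stated in [10].

For $d=1$ and $q\ge2$ they give $O(wh\log q)$ and $O(ws\log(qh))$. The abstract of [10] announces $O(ws\log(qh/s))$ for this case, but the count in its Lemma 4.5 gives only $O(ws\log(qh))$. Our two bounds imply the announced one when $s=\Theta(h)$, and when $s\le h^{1-\delta}$ for a fixed $\delta>0$. We do not prove it in the range between, where [3] also leaves a gap.

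## 5. Lower bounds for polynomial networks

**Theorem 5.1.** *If $s\ge3$, then $V\ge\frac1{16}w(s-2)\log d$, already for $q=1$.*

Let $c(\phi)$ be either $\cos\pi\phi$ or the triangle wave, which is the even function of period 2 equal to $1-2\phi$ on $[0,1]$. In both cases $c(\phi+1)=-c(\phi)$, and $c>1/3$ on $[0,1/3)$. For a positive integer $B$, the rule
$$c(\phi)\longmapsto c(B\phi)$$
defines a map of $[-1,1]$ to itself. For the cosine it is the Chebyshev polynomial $T_B$, of degree $B$. For the triangle wave it is a continuous zigzag $Z_B$ with $B$ linear segments. By definition,
$$T_A\circ T_B=T_{AB},\qquad Z_A\circ Z_B=Z_{AB}.$$

**Lemma 5.2.** *Let $N\ge16$ be a power of two, and let $\Phi$ be $T_N$ or $Z_N$. The functions $x\mapsto\Phi(\theta\cdot x)$, with $\theta\in[0,1]^w$, shatter at least $\frac18w\log N$ points of the form $\lambda e_i$ with $0<\lambda<1$.*

*Proof.* We first show that, with $\gamma=\pi$ for $T_N$ and $\gamma=2$ for $Z_N$,
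$$|\Phi(\gamma t/N)-c(t)|<\tfrac13\qquad\text{for }0\le t\le\sqrt N/3.\tag{5.1}$$
Since $N/2$ is even, $Z_N(2t/N)=Z_N(c(\frac12-\frac tN))=c(\frac N2-t)=c(t)$. For the same reason, $T_N(y)=\cos(N\arcsin y)$. As $0\le\arcsin y-y\le y^3$ on $[0,1]$, the error at $y=\pi t/N$ is at most $Ny^3\le(\pi/3)^3/\sqrt N<1/3$.

Let $L=\lfloor\frac14\log N\rfloor\ge\frac18\log N$, so that $4^L\le\sqrt N$. Take the points
$$x_{ij}=(\gamma4^j/N)\,e_i\qquad(1\le i\le w,\ 1\le j\le L).$$
Given bits $b_{ij}$, put $\theta_i=\sum_{j=1}^Lb_{ij}4^{-j}$. Then $\theta\cdot x_{ij}=\gamma t/N$ with $t=4^j\theta_i\le\sqrt N/3$. This $t$ is the sum of an even integer, the bit $b_{ij}$, and a number in $[0,1/3)$. Hence $(-1)^{b_{ij}}c(t)>1/3$, and by (5.1) the sign of $\Phi(\theta\cdot x_{ij})$ is $(-1)^{b_{ij}}$. $\square$

If $N<16$, a single linear unit already shatters $w\ge\frac18w\log N$ points, namely the $e_i$. In the constructions below we use that unit instead whenever $N<16$.

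*Proof of Theorem 5.1.* We may assume $d\ge2$. Let $B$ be the largest power of two not exceeding $d$, so that $B^2\ge d$. Form a chain consisting of a linear unit computing $\theta\cdot x$, then $s-2$ units with activation function $T_B$, and then a linear output unit. It computes $T_N(\theta\cdot x)$ with $N=B^{s-2}$. Apply Lemma 5.2. $\square$

## 6. Lower bounds for piecewise polynomial networks

**Theorem 6.1.** *If $q\ge2$, $d\ge1$ and $s\ge3$, then $V\ge\frac1{64}w(s-2)\log(dqh/s)$.*

*Proof.* Put $g=\lfloor\sqrt{h/s}\rfloor$, and let $B$ be the largest power of two not exceeding $g(q-1)+1$. Then $B^2\ge\max(q,g+1)$, so $B^6\ge q(g+1)^2\ge qh/s$.

The zigzag $Z_B$ is an affine function plus $B-1$ terms of the form $a\max(0,y-\tau)$. Distribute these terms among $g$ units, at most $q-1$ to each, and give the affine part to the first unit. Each unit has at most $q$ linear segments, and their outputs add up to $Z_B$.

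In the chain of Section 5, replace each $T_B$ unit by such a layer of $g$ units. Every unit after the first receives the sum of the preceding layer. The network has depth $s$ and $2+g(s-2)\le h$ units, and it computes $Z_N(\theta\cdot x)$ with $N=B^{s-2}$. Lemma 5.2 gives
$$48V\ge w(s-2)\log(qh/s).$$
Theorem 5.1 gives $16V\ge w(s-2)\log d$. Add the two inequalities. $\square$

This completes the proof of the Main Theorem. Both networks have at most $h$ fixed weights. If these are charged to $w$ and $w\ge2h$, the bounds lose at most a factor of two.

The next two remarks address refinements in [10] and are not needed for the theorem. Both use the identities
$$\xi z=\tfrac14\big((\xi+z)^2-(\xi-z)^2\big)=\max(0,z+2\xi-1)-\xi\qquad(\xi\in\{0,1\},\ |z|\le1),\tag{6.1}$$
at least one of which our units can implement whenever $dq\ge2$.

**Remark 6.2 (few inputs).** Sakurai also arranges for $o(h)$ inputs when $w=O(h^2)$. His product encoding does the same here. With $a^4$ parameters, replace the point $\lambda e_i$ by $(\lambda e_{i_1},e_{i_2},e_{i_3},e_{i_4})\in\mathbb R^{4a}$, and replace the first unit by a subnetwork computing
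$$\sum_{i_3,i_4}(x_{3,i_3}x_{4,i_4})\sum_{i_1,i_2}\theta_{i_1i_2i_3i_4}\,(x_{1,i_1}x_{2,i_2}).$$
This involves $3a^2$ products of the form (6.1), so depth 5 and $10a^2$ units suffice. For $400\le w\le h^2$ and $s\ge7$, take $a=\lfloor(w/400)^{1/4}\rfloor$, and build the chain with $\lfloor h/2\rfloor$ and $\lfloor s/2\rfloor$ in place of $h$ and $s$. The lower bounds keep their order, with only $O(\sqrt h)$ inputs.

**Remark 6.3 (leading coefficient).** The explicit lower bounds in [10] have leading coefficient 1. To reach this we retain Sakurai's two-stage selection, which needs no error estimates if the selectors are supplied as inputs. Let $d,q,g$ be powers of two, with $g=1$ if $q=1$. Let $b=\log(dqg)\ge1$ and $s\ge5$.

The map $G=T_d\circ Z_{qg}$ consists of $\log(qg)$ steps $Z_2$ followed by $\log d$ steps $T_2$. Let $G_j$ be the composition of the first $j$ steps. It has at most $qg$ segments, so distributing its breakpoints as above writes it as a sum of at most $2g$ activation functions. Every step maps both $(-1,0)$ and $(0,1)$ onto $(-1,1)$. By taking preimages, we can therefore choose $y$ to give arbitrary signs to the numbers $G_j(G^t(y))$ for $0\le j<b$ and $0\le t<s-4$. Hence
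$$\sum_j\xi'_j\,G_j\Big(\sum_t\xi_t\,G^t(\theta\cdot x)\Big)$$
shatters all $w(s-4)\log(dqg)$ triples $(x,\xi,\xi')$ of standard basis vectors. By (6.1), it is computed in depth $s$ by $O(g(s+b))$ units. For $b=1$ the outer selection is unnecessary, and $s-4$ improves to $s-2$.

These are the counts in Theorem 5.1 of [10] and, with $g\approx h/s$, in the proof of its Theorem 6.1. (The statement of the latter has $s-2$, but its proof counts $s-4$.)

## 7. The VC-dimension of recurrent networks

A *recurrent network* is a feedforward network that is run for $r$ passes with the same parameters. Some of its inputs are feedback lines, which carry the values of designated units from the previous pass and fixed constants in the first pass. The external input may be constant or may vary between passes. The label is read from the output unit in the last pass. A separate read-out network of depth at most $s$, counted in $w$ and $h$, amounts to one more pass. Let $V_r$ be the analogue of $V$ for these networks.

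**Theorem 7.1.** *Let $d\ge2$ and $h\ge s\ge3$. If $q=1$, then $V_r=\Theta(wrs\log d)$. If $q\ge2$, then*
$$V_r=O\big(wrs(rs\log d+\log(qh/s))\big),\qquad V_r=O\big(wrs((h/s)\log q+\log d)\big),$$
$$V_r=\Omega\big(wrs\log(dqh/s)\big).$$
*The last two bounds also hold for $d=1$. In particular, $V_r=\Theta(wrh\log(dq))$ when $s=\Theta(h)$.*

## 8. Upper bounds for recurrent networks

Unrolling the passes gives a feedforward network with at most $rh$ units, depth at most $rs$, and the same $w$ parameters. Theorem 4.1 allows shared parameters, so it gives the upper bounds of Theorem 7.1. $\square$

Theorem 8.2 of [10] states the first bound with $\log r+s\log d$ in place of $rs\log d$. Its proof multiplies factors containing degrees as large as $d^{rs}$, and then bounds them as though they were $d^s$. Correcting that step gives the bound proved here. A recurrent network of depth one, run for $s$ passes, simulates any feedforward network of depth $s$ with the same units. The stronger statement would therefore imply $V=O(ws\log(dqh))$, which is left open in [3].

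## 9. Lower bounds for recurrent networks

Take either chain from Sections 5 and 6. Let $y=\theta\cdot x$ be the value of its first unit and $z$ the value of its output unit. Feed back their previous values $y'$ and $z'$, both initially 0, and give the second layer $y-y'+z'$ instead of $y$.

With constant external input, this quantity equals $y$ in the first pass and $z'$ in every later pass. After $r$ passes the output is therefore $T_N(\theta\cdot x)$ or $Z_N(\theta\cdot x)$ with $N=B^{r(s-2)}$. By Lemma 5.2, the bounds of Theorems 5.1 and 6.1 are multiplied by $r$. This completes the proof of Theorem 7.1. $\square$

## 10. References

[1] Alon, N.: The number of polytopes, configurations and real matroids, *Mathematika*, **33**, 62–71 (1986).

[2] Anthony, M. and P. L. Bartlett: *Neural Network Learning: Theoretical Foundations*, Cambridge University Press (1999).

[3] Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *Journal of Machine Learning Research*, **20** (2019); arXiv:1703.02930.

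[4] Bartlett, P. L., V. Maiorov and R. Meir: Almost linear VC dimension bounds for piecewise polynomial networks, *Advances in Neural Information Processing Systems 11*, 190–196 (1998).

[5] Basu, S., R. Pollack and M.-F. Roy: *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer (2006).

[6] Goldberg, P. and M. Jerrum: Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning*, **18**, 131–148 (1995).

[7] Koiran, P. and E. D. Sontag: Neural networks with quadratic VC dimension, *Journal of Computer and System Sciences*, **54**, 190–198 (1997).

[8] Koiran, P. and E. D. Sontag: Vapnik-Chervonenkis dimension of recurrent neural networks, *Discrete Applied Mathematics*, **86**, 63–79 (1998).

[9] Kratsios, A., S. Brugiapaglia, B. J. Kim, G. Cousins and H. Sáez de Ocáriz Borde: Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation, arXiv:2606.26705 (2026).

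[10] Sakurai, A.: Tight bounds for the VC-dimension of feedforward and recurrent networks of piecewise polynomial activation function units, Advanced Research Laboratory, Hitachi, Ltd.

[11] Sakurai, A.: Tight bounds for the VC-dimension of piecewise polynomial networks, *Advances in Neural Information Processing Systems 11* (1998).

[12] Telgarsky, M.: Representation benefits of deep feedforward networks, arXiv:1509.08101 (2015).

[13] Vapnik, V.: *The Nature of Statistical Learning Theory*, Springer (1995).

[14] Warren, H. E.: Lower bounds for approximation by nonlinear manifolds, *Transactions of the AMS*, **133**, 167–178 (1968).
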